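\documentclass[11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\hp}{\hat\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp error estimates for the fast Fourier transform with nonequispaced spatial and frequency data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
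\maketitle

\begin{abstract}
The fast Fourier transform with nonequispaced spatial and frequency data (NNFFT) uses two window functions with truncation parameters $m_1$ and $m_2$. The known error estimates multiply the error of the second window by a factor that is exponentially large in $m_1$. We show, in exact arithmetic, that this amplification is absent when the bandwidth $N$ is large. For $\sinh$-type windows with oversampling factors in $[\frac54,2]$, we replace a factor of size $N\e^{\Theta(m_1)}$ in the estimate of Kircheis, Potts, and Tasche by $\exp(4m_2\sqrt{m_1/N})$. We also prove lower bounds for $m_2\ge m_1\to\infty$ and $m_2^2=o(m_1N)$, which show that the order of this exponent is optimal. In particular, for two equal $\sinh$-type windows with $m\to\infty$ and $m=o(N)$, the NNFFT has the error of a single window up to a constant if and only if $m^3=\mathcal O(N)$. For arbitrary fixed windows with $m_2\ge m_1$, we determine the limit of the worst-case error as $N\to\infty$.
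\medskip

\emph{Key words}: NNFFT, NUFFT of type 3, $\sinh$-type window function, error estimates, lower bounds, fast sinc transform.
\smallskip

AMS \emph{Subject Classifications}: 65T50, 41A60, 94A20.
\end{abstract}

\section{Introduction}

Let $N\in\mathbb N$ and $M_1,M_2\in2\mathbb N$, and write $\I_M\coloneqq\Z\cap[-\frac M2,\frac M2)$. For coefficients $f_k\in\mathbb C$ and frequencies $v_k\in[-\frac12,\frac12]$, consider the exponential sum
\begin{equation}\label{eq:f}
f(x)\coloneqq\sum_{k\in\I_{M_1}}f_k\,\e^{-2\pi\ii Nv_kx}
\end{equation}
of \emph{nonharmonic bandwidth} $N$. The NNFFT, or nonuniform FFT of type~3 (see \cite{DR,ES,LG}), evaluates \eqref{eq:f} approximately at $M_2$ arbitrary points of $[-\frac12,\frac12]$. It spreads the coefficients onto a grid with a window function $\varphi_1$, evaluates the resulting trigonometric polynomial by a nonequispaced FFT (NFFT) with a window function $\varphi_2$, and divides by the Fourier transform $\hp_1$. The window $\varphi_j$ has a truncation parameter $m_j$ and an oversampling factor $\sigma_j$. We study the smallest constant $\E$ for which the error is at most $\E\sum_k|f_k|$. Throughout, the arithmetic is exact, and the parameters and frequencies satisfy the usual conditions \eqref{eq:adm} and \eqref{eq:freq}.

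For $\sinh$-type windows with $\sigma_1,\sigma_2\in[\frac54,2]$ and $m_2\ge m_1$, M.~Kircheis, D.~Potts, and M.~Tasche \cite[Theorem~4.1]{KPT} obtained
\begin{equation}\label{eq:old}
\E\le(24m_1^{3/2}+10)\,\e^{-z_1}+\Gamma\,(24m_2^{3/2}+10)\,\e^{-z_2},\qquad z_j\coloneqq2\pi m_j\sqrt{1-1/\sigma_j}\,,
\end{equation}
with the amplification factor
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{2\sigma_1N+4m_1}{\sqrt{2\pi m_1}}\;\e^{2\pi m_1(1-1/(2\sigma_1))-z_1}.
\end{equation}
On this basis they recommend $m_2>m_1$. The estimate of B.~Elbel and G.~Steidl \cite{ES}, in the form reported in \cite[Remark~3]{BMK}, has the dynamic range of $\hp_1$ as amplification factor. This is independent of $N$, but it contains the same exponential as \eqref{eq:Gamma}. The authors of \cite{BMK} observe that equal tolerances in both stages suffice in practice, and they point out that the dynamic range is moderate for $\sigma_1=2$ in double precision. Estimates for a single window can be found in \cite{B,PT1,PT2}. We know of no earlier estimate for the NNFFT that avoids the dynamic range.

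In this paper we show that, for the unchanged algorithm, the amplification is governed by
\begin{equation}\label{eq:lambda}
\lambda\coloneqq m_2\sqrt{m_1/N}\,.
\end{equation}
The error of the inner NFFT is an analytic function of the frequency, and it varies slowly over the support of the first window. It therefore undergoes the same cancellation as the signal, and division by $\hp_1$ only restores its original size.

The paper is organized as follows. Section~\ref{sec:alg} recalls the NNFFT and gives an exact formula for its error. In Section~\ref{sec:general} we consider $m_2\ge m_1$ and general windows whose Fourier transforms have no zeros near the band and whose error constants $E_1$, $E_2$ are exponentially small. We determine $\E$ up to a remainder that vanishes with $\lambda$. The main term lies between $\max\{E_1,E_2\}$ and $E_1+E_2+E_1E_2$.

Section~\ref{sec:sinh} contains our main result, Theorem~\ref{thm:main}. For $\sinh$-type windows with $\sigma_1,\sigma_2\in[\frac54,2]$, it shows that \eqref{eq:old} holds with
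\[
\Gamma=\e^{4\lambda},
\]
with smaller constants, and without the assumption $m_2\ge m_1$. This factor tends to $1$ as $N\to\infty$.

In Section~\ref{sec:sharp} we prove lower bounds for these windows as $m_2\ge m_1\to\infty$. If $\lambda$ converges, we obtain an asymptotic formula for $\E$ with the exact constant. If $\lambda\to\infty$ and $\lambda=o(m_1)$, the amplification is $\e^{(\gamma+o(1))\lambda}$ with an explicit $\gamma>0$. So the exponent $4\lambda$ has the right order, although we do not claim that the number $4$ is optimal. Finally, Section~\ref{sec:sinc} applies the upper bound to the fast sinc transform.

\section{The NNFFT and its error}\label{sec:alg}

Let $m_1,m_2\ge2$ be integers and let $\sigma_1,\sigma_2>1$. We always assume that the parameters are \emph{admissible}, meaning that
\begin{equation}\label{eq:adm}
\begin{gathered}
N_1\coloneqq\sigma_1N\in2\mathbb N,\qquad N_2\coloneqq\sigma_2(N_1+2m_1)\in2\mathbb N,\\
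2m_1\le N_1,\qquad 2m_2\le\big(1-\tfrac1{\sigma_1}\big)N_2 .
\end{gathered}
\end{equation}
These are the conditions of \cite{KPT}, where $2m_1\ll N_1$ is required. As there, we suppose that
\begin{equation}\label{eq:freq}
|v_k|\le\frac1{2a}\,,\qquad a\coloneqq1+\frac{2m_1}{N_1}\in(1,2].
\end{equation}
This can always be achieved by increasing $N$ by at least $2m_1/\sigma_1$ and rescaling the frequencies. We put $c_j\coloneqq\frac1{2\sigma_j}$ and $U\coloneqq\frac{N_1}{2a}$, so that
\begin{equation}\label{eq:margin}
c_2N_2-U=m_1\Big(1+\frac1a\Big)\in\Big[\frac32m_1,\,2m_1\Big].
\end{equation}
In statements about a single window we omit the index $j$.

We measure windows in units of the grid spacing. Thus a \emph{window function} is a continuous, even function $\varphi\ge0$ that vanishes for $|t|\ge m$ and whose Fourier transform
\[
\hp(\zeta)\coloneqq\int_{-m}^m\varphi(t)\,\e^{-2\pi\ii\zeta t}\dd t,\qquad\zeta\in\mathbb C,
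\]
is positive on $[-c,c]$. The windows of \cite{KPT} are the dilates $\varphi_j(N_j\,\cdot)$. In our scaling, \cite[Algorithm~2.2]{KPT} takes the following form. Constant factors in the windows do not affect its output.

\begin{algorithm}[NNFFT]\label{alg}\leavevmode
\begin{enumerate}
\item For $\ell\in\I_{N_1+2m_1}$ form $g_\ell\coloneqq\sum_kf_k\,\varphi_1(\ell-N_1v_k)$.
\item For $s\in\I_{N_2}$ compute $\hat g_s\coloneqq\sum_\ell g_\ell\,\hp_2(\ell/N_2)^{-1}\e^{-2\pi\ii\ell s/N_2}$ by an FFT.
\item At each node $x\in[-\frac12,\frac12]$ return
$\tilde f(x)\coloneqq\hp_1(x/\sigma_1)^{-1}\sum_s\hat g_s\,\varphi_2(s-N_2x/\sigma_1)$.
\end{enumerate}
\end{algorithm}

Let $\E$ be the smallest constant with $|f(x)-\tilde f(x)|\le\E\sum_k|f_k|$ for all $|x|\le\frac12$ and all sums \eqref{eq:f} satisfying \eqref{eq:freq}. For a single window and $u\in\R$ we define
\begin{gather*}
P(\zeta,u)\coloneqq\sum_{t\in\Z-u}\varphi(t)\,\e^{-2\pi\ii\zeta t},\qquad A(\zeta,u)\coloneqq\frac{P(\zeta,u)}{\hp(\zeta)}-1,\\
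E\coloneqq\max\{|A(\xi,u)|:\ \xi\in[-c,c],\ u\in\R\}.
\end{gather*}
Note that $A(-\zeta,-u)=A(\zeta,u)$. The function $P(\zeta,\cdot)$ is continuous and $1$-periodic. Its Fourier series gives the classical aliasing formula
\begin{equation}\label{eq:alias}
A(\zeta,u)=\sum_{r\in\Z\setminus\{0\}}\frac{\hp(\zeta+r)}{\hp(\zeta)}\,\e^{-2\pi\ii ru}
\end{equation}
whenever this series converges absolutely. Hence $E$ is the general $C(\mathbb T)$-error constant of \cite{KPT}. For $\xi\in[-c_1,c_1]$ we also introduce the linear functional
\[
\Lambda_{\xi,u}F\coloneqq\frac1{\hp_1(\xi)}\sum_{t\in\Z-u,\ |t|<m_1}\varphi_1(t)\,\e^{-2\pi\ii\xi t}F(t),
\]
which satisfies $\Lambda_{\xi,u}1=1+A_1(\xi,u)$.

\begin{lemma}\label{lem:rep}
For real $|\xi|\le c_1$ and $|u|\le U$, put
\[
F_{\xi,u}(t)\coloneqq A_2\Big(\frac{u+t}{N_2},\,N_2\xi\Big),\qquad T(\xi,u)\coloneqq\Lambda_{\xi,u}F_{\xi,u}.
\]
Then
\[
\E=\max_{|\xi|\le c_1,\ |u|\le U}\big|A_1(\xi,u)+T(\xi,u)\big|.
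\]
\end{lemma}

\begin{proof}
By linearity, $\E$ is the largest error for a single exponential $f(x)=\e^{-2\pi\ii Nvx}$. Put $u=N_1v$ and $\xi=x/\sigma_1$, so that $Nvx=u\xi$. By \eqref{eq:adm} and \eqref{eq:margin}, the index sets in Algorithm~\ref{alg} contain all integers $\ell$ with $|\ell-u|<m_1$ and all integers $s$ with $|s-N_2\xi|<m_2$. Summing first over $s$, we get
\[
\tilde f(x)=\frac1{\hp_1(\xi)}\sum_\ell\varphi_1(\ell-u)\,\e^{-2\pi\ii\ell\xi}\Big(1+A_2\Big(\frac\ell{N_2},N_2\xi\Big)\Big)=f(x)\,\Lambda_{\xi,u}(1+F_{\xi,u}).\qedhere
\]
\end{proof}

The triangle inequality yields
\begin{equation}\label{eq:dyn}
|T(\xi,u)|\le\frac{P_1(0,u)}{\hp_1(\xi)}\,E_2\le(1+E_1)\,\frac{\hp_1(0)}{\hp_1(\xi)}\,E_2 .
\end{equation}
This is the known estimate by the dynamic range. To improve it, we use that $F_{\xi,u}$ is holomorphic.

\section{Error estimates for general window functions}\label{sec:general}

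We first describe the class of windows and prove a lemma on growth in the complex plane. The result of this section is Theorem~\ref{thm:general}.

\begin{definition}
Let $K\ge1$. A window function is \emph{$K$-regular with bound $\bar E$} if $\hp$ has no zero at distance less than $1/K$ from $[-c,c]$, and
\[
E\le\bar E,\qquad \e^{-Km}\le\bar E\le K\e^{-m/K}.
\]
\end{definition}

Every individual window is $K$-regular for some $K$ and $\bar E$. What matters is that, for fixed $\sigma$, one $K$ can serve for all $m$. For example, the centered B-spline of order $2m$ has the Fourier transform $(\sin(\pi\zeta)/(\pi\zeta))^{2m}$, and \eqref{eq:alias} allows $\bar E=4(2\sigma-1)^{-2m}$. The $\sinh$-type windows are another such family, see Section~\ref{sec:sinh}.

In this section, $C$ denotes positive constants that depend only on $K$ and the oversampling factors.

\begin{lemma}\label{lem:growth}
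Let $\varphi$ be $K$-regular with bound $\bar E$. There is $\delta>0$, depending only on $K$ and $\sigma$, such that for all $\xi\in[-c,c]$ and $u\in\R$,
\begin{align}
|\hp'(\xi+w)|&\le Cm\,|\hp(\xi+w)|,&&|w|\le\delta,\label{eq:g1}\\
|A(\xi+w,u)|&\le\bar E\,\e^{Cm\sqrt{|w|}},&&|w|\le\delta,\label{eq:g2}\\
|P(\xi+w,u)|&\le(1+K)\,\hp(\xi)\,\e^{Cm|w|},&&w\in\mathbb C.\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
Since $\varphi\ge0$ and $E\le K$, we have
\begin{equation}\label{eq:type}
|\hp(\zeta)|\le\hp(0)\,\e^{2\pi m|\Im\zeta|},\qquad|P(\zeta,u)|\le(1+K)\,\hp(0)\,\e^{2\pi m|\Im\zeta|}.
\end{equation}
Hence $H\coloneqq2\pi m-\log|\hp/\hp(0)|$ is positive and harmonic in the open $1/K$-neighborhood of $[-c,c]$, and $H(0)=2\pi m$. Fix a closed, filled ellipse $\mathcal D$ with foci $\pm c$ in this neighborhood. Harnack's inequality gives $H+|\nabla H|\le Cm$ on $\mathcal D$. This proves \eqref{eq:g1} for small $\delta$ and shows that $|\hp|\ge\e^{-Cm}\hp(0)$ on $\mathcal D$.

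By \eqref{eq:type} and $\bar E\ge\e^{-Km}$, it follows that $|A(\cdot,u)|\le\bar E\e^{Cm}$ on $\mathcal D$. On $[-c,c]$ we have $|A(\cdot,u)|\le\bar E$. We now argue as for the Bernstein--Walsh inequality. Write $\xi+w=\frac c2(s+s^{-1})$ with $|s|\ge1$. The three circles theorem in the variable $s$ gives $|A(\xi+w,u)|\le\bar E\,|s|^{Cm}$. Adding the distances from $\xi+w$ to the two foci, we find $c\cosh(\log|s|)\le c+|w|$. Thus $\log|s|\le\sqrt{2|w|/c}$, and \eqref{eq:g2} follows.

Since $\bar E\le K\e^{-m/K}$, we may decrease $\delta$ so that the right side of \eqref{eq:g2} is at most $K$. For $|w|\le\delta$, \eqref{eq:g3} then follows from $P=(1+A)\hp$ and \eqref{eq:g1}. For $|w|>\delta$, it follows from \eqref{eq:type} and $\hp(0)\le\e^{Cm}\hp(\xi)\le\e^{Cm|w|/\delta}\hp(\xi)$.
\end{proof}

We compare $\E$ with the error of two independent stages,
\[
E_*\coloneqq\max\big|(1+A_1(\xi,u))(1+A_2(\eta,y))-1\big|,
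\]
where the maximum is over $\xi\in[-c_1,c_1]$, $\eta\in[-c_2,c_2]$, and $u,y\in\R$. This number does not depend on $N$. Each $A_j$ has mean zero in its second variable, so averaging over $u$ or $y$ gives the first inequality in
\[
\max\{E_1,E_2\}\le E_*\le E_1+E_2+E_1E_2 .
\]

\begin{theorem}\label{thm:general}
Let the parameters be admissible with $m_2\ge m_1$, and let $\varphi_1$, $\varphi_2$ be $K$-regular with bounds $\bar E_1$, $\bar E_2$. Then, with $\lambda$ from \eqref{eq:lambda} and $C=C(K,\sigma_1,\sigma_2)$,
\[
E_*-C\lambda^2\e^{C\lambda}(\bar E_1+\bar E_2)\le\E\le E_*+C\lambda^2\e^{C\lambda}\bar E_2 .
\]
In particular, any two fixed window functions with $m_2\ge m_1$ satisfy $\E=E_*+\mathcal O(1/N)$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Fix $\xi$, $u$, and write $\Lambda=\Lambda_{\xi,u}$ and $F=F_{\xi,u}$. We claim that
\begin{equation}\label{eq:freeze}
|\Lambda F-F(0)\,\Lambda1|\le C\lambda^2\e^{C\lambda}\bar E_2 .
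\end{equation}
The moments of $\Lambda$ are $\Lambda(t^k)=(-2\pi\ii)^{-k}\partial_\zeta^kP_1(\xi,u)/\hp_1(\xi)$. By \eqref{eq:g3} and Cauchy's estimate on a circle of radius $k/m_1$, there is a constant $C_0\ge1$ with
\[
|\Lambda(t^k)|\le(C_0m_1)^k,\qquad k\ge1.
\]
Let $\delta$ be the number of Lemma~\ref{lem:growth} for $\varphi_2$, and put
\[
\tau\coloneqq\frac{2C_0m_1}{N_2}+\frac\delta{2m_2^2}\,.
\]
Suppose that $\tau\le\delta$. By \eqref{eq:g2}, we have $|F|\le\bar E_2\e^{Cm_2\sqrt\tau}\le C\e^{C\lambda}\bar E_2$ on the disc $|t|\le N_2\tau$, whose radius is at least $2C_0m_1$. Applying $\Lambda$ to the Taylor series of $F$, we obtain
\[
|\Lambda F-F(0)\,\Lambda1|\le C\e^{C\lambda}\bar E_2\sum_{k\ge1}\Big(\frac{C_0m_1}{N_2\tau}\Big)^k\le C\e^{C\lambda}\bar E_2\,\frac{4C_0m_1m_2^2}{\delta N_2}\,,
\]
which gives \eqref{eq:freeze}. If $\tau>\delta$, then $N\le Cm_1$ and hence $2\le m_1\le m_2\le C\lambda$. By \eqref{eq:dyn} and \eqref{eq:g3}, the left side of \eqref{eq:freeze} is at most $C\e^{Cm_1}\bar E_2$. So \eqref{eq:freeze} holds in this case too.

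By Lemma~\ref{lem:rep} and \eqref{eq:freeze}, $\E$ differs by at most $C\lambda^2\e^{C\lambda}\bar E_2$ from the maximum in the definition of $E_*$, restricted to
\[
|u|\le U,\qquad\eta=u/N_2,\qquad y=N_2\xi.
\]
This proves the upper bound.

For the lower bound, let $(\xi,u,\eta,y)$ attain $E_*$. By \eqref{eq:margin} and $U\ge1$, there is $u'\in(u+\Z)\cap[-U,U]$ with $|u'/N_2-\eta|\le(2m_1+1)/N_2$. There is also $\xi'\in[-c_1,c_1]$ with $N_2\xi'\in y+\Z$ and $|\xi'-\xi|\le1/N_2$. Cauchy's estimate with radius of order $m_j^{-2}$ and \eqref{eq:g2} give $|\partial_\zeta A_j|\le Cm_j^2\bar E_j$ on $[-c_j,c_j]$. Passing to the point $(\xi',u',u'/N_2,N_2\xi')$ therefore changes $A_j$ by at most $C\lambda^2\bar E_j$. Since $|A_j|\le K$, the lower bound follows.
\end{proof}

\section{Explicit estimates for sinh-type window functions}\label{sec:sinh}

From now on let $\sigma_1,\sigma_2\in[\frac54,2]$. We put
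\[
b\coloneqq1-c\in\big[\tfrac35,\tfrac34\big],\qquad\beta\coloneqq2\pi mb>7.5,\qquad z\coloneqq2\pi m\sqrt{b^2-c^2}>5,
\]
in agreement with \eqref{eq:old}. The \emph{$\sinh$-type window function} of \cite{PT1,KPT} is, up to a constant factor,
\begin{equation}\label{eq:sinh}
\varphi(t)\coloneqq\sinh\big(\beta\sqrt{1-t^2/m^2}\,\big)\quad\text{for }|t|\le m,\qquad\varphi(t)\coloneqq0\quad\text{for }|t|>m.
\end{equation}
Let $j_k$ be the positive zeros of the Bessel function $J_1$, and let
\[
B(w)\coloneqq\frac{2J_1(\sqrt w)}{\sqrt w}=\prod_{k\ge1}\Big(1-\frac w{j_k^2}\Big).
\]
By \cite[Example~2.1]{KPT},
\begin{equation}\label{eq:FT}
\hp(\zeta)=\frac{\pi m\beta}2\,B\big(\omega(\zeta)^2\big),\qquad\omega(\zeta)^2\coloneqq4\pi^2m^2(\zeta^2-b^2).
\end{equation}
Thus $\hp(\zeta)=\hp(0)\prod_k(1-\zeta^2/\zeta_k^2)$ with real $\zeta_k>b$, and consequently
\begin{equation}\label{eq:den}
|\hp(\zeta)|\ge\hp(c),\qquad|\Re\zeta|\le c.
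\end{equation}

We need some known facts on Bessel functions. For real $x$ one has $|2J_1(x)|\le|x|$ and $|x|J_1(x)^2\le1$. The second bound follows from the first for $|x|\le\frac32$, and otherwise from $|x^2-\frac34|^{1/2}J_1(x)^2<\frac2\pi$, see \cite[Lemma~6]{PT1}. By the Phragm\'en--Lindel\"of principle, an entire function of exponential type $\tau$ that is bounded by $1$ on $\R$ is bounded by $\e^{\tau|\Im\omega|}$. Hence
\begin{equation}\label{eq:B}
|B(\omega^2)|\le\min\{1,\,2|\omega|^{-3/2}\}\,\e^{|\Im\omega|},\qquad\omega\in\mathbb C.
\end{equation}
On $(0,\infty)$, the function $\sqrt{2\pi x}\,\e^{-x}I_1(x)$ increases to $1$, see \cite[Lemma~7]{PT1}. The quotient $I_0/I_1$ tends to $1$, and it decreases because $I_0$ is log-convex. From $I_0(5)=27.239\ldots$ and $I_1(5)=24.335\ldots$ we get
\begin{equation}\label{eq:I}
I_1(x)\ge0.366\,x^{-1/2}\e^x,\qquad I_0(x)\le1.12\,I_1(x),\qquad x\ge5.
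\end{equation}
Our estimates are expressed in terms of
\[
\varepsilon\coloneqq\frac{\hp(b)}{\hp(c)}=\frac z{2I_1(z)}\,.
\]
Since $z\le\sqrt2\,\pi m$, this number satisfies
\begin{equation}\label{eq:eps}
\varepsilon\le13\,m^{3/2}\e^{-z},\qquad\varepsilon\sim2\pi^2\Big(1-\frac1\sigma\Big)^{3/4}m^{3/2}\e^{-z}\quad(m\to\infty).
\end{equation}
Finally, for $X>b$ and $Y\in\R$, the number $\omega=\omega(X+\ii Y)$ satisfies
\begin{equation}\label{eq:omega}
|\Re\omega|\ge2\pi m\sqrt{X^2-b^2},\qquad|\Im\omega|\le\frac{2\pi mX|Y|}{\sqrt{X^2-b^2}}\,.
\end{equation}
Indeed, $2(\Re\omega)^2=|\omega^2|+\Re(\omega^2)$, and $|X-b+\ii Y|\,|X+b+\ii Y|\ge X^2-b^2+Y^2$ by the Cauchy--Schwarz inequality. This gives the first bound. The second follows from $\Re\omega\,\Im\omega=4\pi^2m^2XY$.

The first lemma describes the aliasing error at complex frequencies.

\begin{lemma}\label{lem:strip}
For the window \eqref{eq:sinh}, $0\le\Re\zeta\le c$, and $u\in\R$, we have
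\[
\big|A(\zeta,u)-\varepsilon\,Q(\zeta)\,\e^{2\pi\ii u}\big|\le\varepsilon\,m^{-3/2}\e^{10m|\Im\zeta|},\qquad Q(\zeta)\coloneqq\frac{\hp(c)}{\hp(\zeta)}\,B\big(\omega(1-\zeta)^2\big).
\]
In particular, $|E-\varepsilon|\le m^{-3/2}\varepsilon$.
\end{lemma}

\begin{proof}
The term $r=-1$ of \eqref{eq:alias} is $\varepsilon Q(\zeta)\e^{2\pi\ii u}$. For $r=k$ and $r=-k-1$ with $k\ge1$, we have $|\Re\zeta+r|\ge k$. Then \eqref{eq:omega} and $b\le\frac34$ give
\[
|\omega(\zeta+r)|\ge2\pi m\sqrt{k^2-9/16},\qquad|\Im\omega(\zeta+r)|\le\tfrac{8\pi}{\sqrt7}\,m|\Im\zeta|\le10m|\Im\zeta|.
\]
For $k\ge2$ we have $k^2-\frac9{16}\ge(k-\frac16)^2$. By convexity,
\[
\sum_{k\ge1}\Big(k^2-\frac9{16}\Big)^{-3/4}\le\Big(\frac{16}7\Big)^{3/4}+\int_{4/3}^\infty x^{-3/2}\dd x<3.6 .
\]
The first assertion now follows from \eqref{eq:FT}--\eqref{eq:B} and $4\cdot3.6<(2\pi)^{3/2}$. The second follows by symmetry, since $|Q|\le1$ on $[0,c]$ and $Q(c)=1$.
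\end{proof}

In particular, the windows \eqref{eq:sinh} are $K$-regular with bound $2\varepsilon$ and an absolute constant $K$.

The next lemma is the central step. On functions bounded on $[-m_1,m_1]$, the functional $\Lambda_{\xi,u}$ can have exponentially large norm. On holomorphic functions bounded on a slightly larger disc, its norm is at most $\frac32$.

\begin{lemma}\label{lem:key}
Let $\varphi_1=\varphi$ be the window \eqref{eq:sinh} and put $\rho\coloneqq3/\sqrt5$. Let $F$ be holomorphic near the disc $|t|\le\rho m$, and let $\|F\|$ be its maximum modulus on this disc. For $\xi\in[-c,c]$ define $\alpha$ by $\tanh\alpha=\xi/b$, and put $z_\xi\coloneqq\beta/\cosh\alpha$. Then for all $u\in\R$,
\begin{equation}\label{eq:key}
\Lambda_{\xi,u}F=\frac1{2\pi I_1(z_\xi)}\int_{-\pi}^\pi\e^{z_\xi\cos\theta}\,\frac{\cos(\theta-\ii\alpha)}{\cosh\alpha}\,F\big(m\sin(\theta-\ii\alpha)\big)\dd\theta+R
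\end{equation}
with $|R|\le\frac32\sqrt\beta\,\e^{-0.33\beta}\,\|F\|$. Moreover, $|\Lambda_{\xi,u}F|\le\frac32\|F\|$.
\end{lemma}

\begin{proof}
Since $c/b\le\frac23$, we have $\cosh\alpha\le\rho$ and $z_\xi\ge\beta/\rho>5$. The function $I_1(x)/x$ is increasing, so \eqref{eq:FT} and \eqref{eq:I} give
\begin{equation}\label{eq:low}
\hp(\xi)=\pi m\cosh\alpha\;I_1(z_\xi)\ge\pi m\rho\,I_1(\beta/\rho)\ge1.78\,m\,\beta^{-1/2}\e^{\beta/\rho}.
\end{equation}
By Poisson summation,
\[
\hp(\xi)\,\Lambda_{\xi,u}F=\sum_{r\in\Z}S_r\,\e^{-2\pi\ii ru},\qquad S_r\coloneqq\int_{-m}^m\varphi(t)F(t)\,\e^{-2\pi\ii(\xi+r)t}\dd t.
\]
This is justified because the left side is continuous in $u$ and, as shown below, the series converges absolutely.

\emph{The term $r=0$.} Substitute $t=m\sin\theta$, split $\sinh$ into two exponentials, and replace $\theta$ by $\pi-\theta$ in the second one. Using $\beta\cos\theta-2\pi\ii m\xi\sin\theta=z_\xi\cos(\theta+\ii\alpha)$, we get
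\[
S_0=\frac m2\int_{-\pi}^\pi\e^{z_\xi\cos(\theta+\ii\alpha)}F(m\sin\theta)\cos\theta\dd\theta .
\]
The integrand is $2\pi$-periodic. It is holomorphic for $|\Im\theta|\le|\alpha|$, because $|\sin\theta|\le\cosh\alpha\le\rho$ there. Shifting the path by $-\ii\alpha$ shows that $S_0/\hp(\xi)$ is the integral term of \eqref{eq:key}. Since $|\cos(\theta-\ii\alpha)|\le\cosh\alpha$ for real $\theta$, its modulus is at most $\|F\|\,I_0(z_\xi)/I_1(z_\xi)\le1.12\,\|F\|$.

\emph{The terms $r\ne0$.} With the principal square root, the formula in \eqref{eq:sinh} is holomorphic for $|t|<m$ and continuous for $|t|\le m$. We move the path of $S_r$ to that semicircle $t=m\e^{\pm\ii\psi}$, $0\le\psi\le\pi$, on which the exponential decays. Put $s\coloneqq\sin\psi$ and $W\coloneqq\beta\sqrt{1-\e^{2\ii\psi}}$, so that
\[
|W|=\beta\sqrt{2s},\qquad\Re W=\beta\sqrt{s+s^2}.
\]
Since $|\xi|\le c$ and $4c\ge1$,
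\[
\sum_{r\ne0}\e^{-2\pi m|\xi+r|s}\le\frac{2\cosh(2\pi mcs)}{\e^{2\pi ms}-1}\le\frac{\e^{-\beta s}}{1-\e^{-\pi ms}}\le\e^{-\beta s}\Big(1+\frac1{\pi ms}\Big).
\]
With $\chi\coloneqq\e^{-\beta s}|\sinh W|$, it follows that
\[
\sum_{r\ne0}|S_r|\le m\,\|F\|\int_0^\pi\chi\,\Big(1+\frac1{\pi ms}\Big)\dd\psi .
\]
The function $\sqrt{s+s^2}-s$ is increasing, with values $\frac16$ at $s=\frac1{24}$ and $\sqrt2-1$ at $s=1$. Put $L\coloneqq\e^{(\sqrt2-1)\beta}>22$. Then $\chi\le\frac12(L+1)\le0.53\,L$ for all $s$. For $s\le\frac1{24}$, the inequality $|\sinh W|\le|W|\e^{\Re W}$ also gives
\[
\chi\le\beta\sqrt{2s}\,\e^{\beta/6}\le0.16\,\beta\sqrt{2s}\,L .
\]
Moreover,
\[
\int_{s\ge1/24}\frac{\dd\psi}s\le2\log48,\qquad\int_{s\le1/24}\frac{\dd\psi}{\sqrt s}\le0.82 .
\]
Using $m\ge2$ and $\beta\le\frac32\pi m$, we arrive at
\[
\int_0^\pi\chi\,\Big(1+\frac1{\pi ms}\Big)\dd\psi\le\Big(0.53\,\pi+0.53\,\frac{\log48}\pi+0.24\sqrt2\cdot0.82\Big)L\le2.6\,L .
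\]
Together with \eqref{eq:low} and $1/\rho-(\sqrt2-1)>0.33$, this proves the bound for $R$. For $\beta\ge7.5$ that bound is at most $0.35\,\|F\|$, and $1.12+0.35<\frac32$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the parameters be admissible with $\sigma_1,\sigma_2\in[\frac54,2]$, let $\varphi_1$, $\varphi_2$ be the $\sinh$-type window functions \eqref{eq:sinh}, and let $\lambda=m_2\sqrt{m_1/N}$.

Then for every exponential sum \eqref{eq:f} with frequencies \eqref{eq:freq}, the error of the $\mathrm{NNFFT}$ on $[-\frac12,\frac12]$ is at most $\E\sum_k|f_k|$, where
\begin{align*}
\E&\le(1+m_1^{-3/2})\,\varepsilon_1+\tfrac32\,(1+m_2^{-3/2})\,\e^{4\lambda}\,\varepsilon_2\\
&\le13\,(m_1^{3/2}+1)\,\e^{-2\pi m_1\sqrt{1-1/\sigma_1}}+20\,(m_2^{3/2}+1)\,\e^{4\lambda}\,\e^{-2\pi m_2\sqrt{1-1/\sigma_2}}.
\end{align*}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:rep}, \ref{lem:strip}, \ref{lem:key}, and \eqref{eq:eps}, it suffices to show that
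\begin{equation}\label{eq:F}
|F_{\xi,u}(t)|\le(1+m_2^{-3/2})\,\e^{4\lambda}\varepsilon_2,\qquad|u|\le U,\quad|t|\le\rho m_1 .
\end{equation}
Put $\zeta\coloneqq(u+t)/N_2$. By \eqref{eq:margin} and $\rho<\frac32$, we have $|\Re\zeta|<c_2$. In particular, $F_{\xi,u}$ is holomorphic near the disc. By the symmetry of $A_2$, we may assume that $\Re\zeta\ge0$. Write
\begin{equation}\label{eq:w}
\zeta=c_2-hw,\qquad h\coloneqq\frac{m_1}{N_2},\qquad w=p+\ii q\coloneqq d-\frac t{m_1},\qquad d\coloneqq\frac{c_2N_2-u}{m_1}\,.
\end{equation}
Then $d\ge1+\frac1a\ge\frac32$ and $|w-d|\le\rho$, so $p>0$. For $\omega\coloneqq\omega_2(1-\zeta)=\omega_2(b_2+hw)$, the inequalities \eqref{eq:omega} give
\begin{equation}\label{eq:omega2}
|\omega|^2\ge8\pi^2m_2^2\,b_2hp,\qquad(\Im\omega)^2\le4\pi^2m_2^2\Big(h^2q^2+\frac{b_2h}2\,\frac{q^2}p\Big).
\end{equation}
Since $\sqrt{d^2-\rho^2}>\frac23$,
\[
\frac{q^2}p\le2d-p-\frac{d^2-\rho^2}p\le\frac{2\rho^2}{d+\sqrt{d^2-\rho^2}}\le\frac{18/5}{5/3+1/a}\le\frac{27}{20}\,a .
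\]
We have the two expressions $h=\frac{m_1}{\sigma_1\sigma_2aN}=\frac{a-1}{2\sigma_2a}$. Together with $b_2/\sigma_2\le\frac{12}{25}$, they yield
\[
h^2=\frac{a-1}{2\sigma_1\sigma_2^2a^2}\,\frac{m_1}N\le0.064\,\frac{m_1}N,\qquad b_2ah\le0.384\,\frac{m_1}N\,.
\]
Consequently,
\[
(\Im\omega)^2\le4\pi^2\Big(\frac95\cdot0.064+\frac{27}{40}\cdot0.384\Big)\lambda^2\le16\lambda^2,\qquad10m_2|\Im\zeta|\le10\rho\,m_2h\le4\lambda .
\]
Now \eqref{eq:F} follows from Lemma~\ref{lem:strip}, \eqref{eq:den}, and \eqref{eq:B}.
\end{proof}

\begin{example}
Since $20(m^{3/2}+1)\le24m^{3/2}+10$ for $m\ge2$, Theorem~\ref{thm:main} implies \eqref{eq:old} with $\Gamma=\e^{4\lambda}$. Let $m_1=m_2=8$ and $\sigma_1=\frac54$. For $N=1200$, as in \cite[Example~4.2]{KPT}, the factor \eqref{eq:Gamma} exceeds $9\cdot10^5$, whereas $\e^{4\lambda}<14$. For $N=10^6$, it exceeds $7\cdot10^8$, whereas $\e^{4\lambda}<1.1$. When $\lambda$ is of the order of $m_1$ or larger, the elementary bound \eqref{eq:dyn} can be better than Theorem~\ref{thm:main}, and one should take the smaller of the two.
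\end{example}

\section{Sharpness of the error estimate}\label{sec:sharp}

We now show that the dependence on $\lambda$ is a property of the algorithm. For fixed $\sigma_1,\sigma_2\in[\frac54,2]$ we put
\begin{gather*}
\kappa\coloneqq\frac1{2\sqrt{\sigma_1(\sigma_1-1)}}\,,\qquad\mu\coloneqq\frac{8\pi^2b_2}{\sigma_1\sigma_2}\,,\qquad\gamma\coloneqq\Im\sqrt{\mu(2+\ii\kappa)}>0,\\
\Psi(\lambda)\coloneqq\max_{d\ge2}\big|B\big(\mu\lambda^2(d+\ii\kappa)\big)\big|.
\end{gather*}
The maximum is attained by \eqref{eq:B}. We have $\Psi(0)=1$, and $\Psi>0$ because all zeros of $B$ are real. The number $\kappa$ is the value of $\sinh\alpha$ in Lemma~\ref{lem:key} for $\xi=c_1$.

\begin{theorem}\label{thm:sharp}
Fix $\sigma_1,\sigma_2\in[\frac54,2]$. Consider the $\mathrm{NNFFT}$ with $\sinh$-type window functions along a sequence of admissible parameters with $m_2\ge m_1\to\infty$.
\begin{itemize}
\item[\textup{(i)}] If $\lambda\to\lambda_0\in[0,\infty)$, then
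\[
\E=(1+o(1))\,\big(\varepsilon_1+\Psi(\lambda_0)\,\varepsilon_2\big).
\]
\item[\textup{(ii)}] If $\lambda\to\infty$ and $\lambda=o(m_1)$, then
\[
\E\asymp\varepsilon_1+\e^{(\gamma+o(1))\lambda}\,\varepsilon_2,
\]
where $\asymp$ means that the quotient of the two sides eventually lies between positive absolute constants.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases $\lambda=o(m_1)$, so $m_1/N\le\lambda^2/m_1^2\to0$. In the notation \eqref{eq:w} this gives $a\to1$, $h\to0$, and $m_2h=o(\lambda)$. Lemma~\ref{lem:strip} shows that $E_1\sim\varepsilon_1$ and, for $|t|\le\rho m_1$ and $\Re\zeta\ge0$, that
\begin{equation}\label{eq:FQ}
\big|\varepsilon_2^{-1}F_{\xi,u}(t)-Q_2(\zeta)\,\e^{2\pi\ii N_2\xi}\big|\le m_2^{-3/2}\e^{o(\lambda)}.
\end{equation}
Here $|Q_2(\zeta)|\le|B(\omega^2)|$. If $w$ stays bounded, then \eqref{eq:g1} and \eqref{eq:FT} give more precisely
\begin{equation}\label{eq:scale}
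Q_2(\zeta)=\e^{o(\lambda)}B(\omega^2),\qquad\omega^2=\frac{\mu\lambda^2}a\,w\Big(1+\frac{hw}{2b_2}\Big)=(1+o(1))\,\mu\lambda^2w,
\end{equation}
with complex error terms. Let $\|T\|$ denote the maximum of $|T(\xi,u)|$ over $|\xi|\le c_1$ and $|u|\le U$.

\emph{Step 1: upper bounds.} We apply \eqref{eq:key} to $F_{\xi,u}$. By \eqref{eq:F} and $\lambda=o(m_1)$, the remainder $R$ is $o(\varepsilon_2)$, uniformly in $\xi$ and $u$. The same is true for the part $|\theta|\ge\theta_0$ of the integral term, for each fixed $\theta_0>0$, and hence also if $\theta_0\to0$ sufficiently slowly. Since $I_0(z_\xi)/I_1(z_\xi)\to1$, we conclude from \eqref{eq:FQ} and the symmetry of $A_2$ that
\[
\|T\|/\varepsilon_2\le(1+o(1))\big(|B(\omega^2)|+m_2^{-3/2}\e^{o(\lambda)}\big)+o(1)
\]
for some sequence of points $w=p+\ii q$ with $p\ge2-o(1)$ and $|q|\le\kappa+o(1)$. After passing to subsequences, there are two possibilities.

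Suppose that $w\to w_0$, where $\Re w_0\ge2$ and $|\Im w_0|\le\kappa$. By the product formula, $|B(X+\ii Y)|$ increases with $|Y|$. In case (i) we thus have $|B(\omega^2)|\to|B(\mu\lambda_0^2w_0)|\le\Psi(\lambda_0)$. The quantity $|\Im\sqrt w|^2=\frac12(|w|-\Re w)$ decreases with $\Re w$ and increases with $|\Im w|$. In case (ii), \eqref{eq:B} therefore gives $|B(\omega^2)|\le\e^{(\gamma+o(1))\lambda}$.

Suppose instead that $p\to\infty$. By \eqref{eq:omega2}, $|\omega|/\lambda\to\infty$ and $\Im\omega=o(\lambda)$. Then \eqref{eq:B} gives $|B(\omega^2)|\le\e^{o(\lambda)}$, and $B(\omega^2)\to0$ if $\lambda\to\lambda_0>0$.

Recalling that $\Psi(0)=1$, we have proved
\begin{equation}\label{eq:Tup}
\|T\|\le(\Psi(\lambda_0)+o(1))\,\varepsilon_2\ \text{ in case (i)},\qquad\|T\|\le\e^{(\gamma+o(1))\lambda}\varepsilon_2\ \text{ in case (ii)}.
\end{equation}
Since $\E\le E_1+\|T\|$, both upper bounds follow.

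\emph{Step 2: the lower bound in} (i). Let $d_*\ge2$ attain $\Psi(\lambda_0)$. Choose integers $u\in[-U,U]$ with $d\to d_*$. This is possible by \eqref{eq:margin}, since $m_1\to\infty$ and $N/m_1\to\infty$. Choose $\xi\in[c_1-1/N_2,\,c_1]$ such that
\[
\e^{2\pi\ii N_2\xi}\,B\big(\mu\lambda_0^2(d_*+\ii\kappa)\big)=\Psi(\lambda_0).
\]
We have $m_1^2/N\le\lambda^2/m_1\to0$. Hence $\omega_1(1-\xi)\to0$, and \eqref{eq:g1} gives $Q_1(\xi)\to1$. As $u$ is an integer, Lemma~\ref{lem:strip} yields $A_1(\xi,u)=(1+o(1))\,\varepsilon_1$.

By \eqref{eq:FQ} and \eqref{eq:scale}, the functions $\theta\mapsto\varepsilon_2^{-1}F_{\xi,u}(m_1\sin(\theta-\ii\alpha))$ converge uniformly on $[-\pi,\pi]$ to a continuous function. Its value at $\theta=0$ is $\Psi(\lambda_0)$, because there $w\to d_*+\ii\kappa$. The kernels $\e^{z_\xi\cos\theta}/(2\pi I_1(z_\xi))$ form an approximate identity. So \eqref{eq:key} gives $T(\xi,u)=(\Psi(\lambda_0)+o(1))\,\varepsilon_2$, and (i) follows from Lemma~\ref{lem:rep}.

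\emph{Step 3: the size of $T$ in} (ii). Take $\xi=c_1$ and $u=U$, so that $z_\xi=z_1$ and $\sinh\alpha=\kappa$. Put
\[
w(\theta)\coloneqq1+\frac1a-\sin(\theta-\ii\alpha),\qquad G(\theta)\coloneqq\frac{\cos(\theta-\ii\alpha)}{\cosh\alpha}\,Q_2\big(c_2-hw(\theta)\big).
\]
By the proof of Theorem~\ref{thm:main}, $|G|\le\e^{4\lambda}$ on $\R$. From \eqref{eq:key} and \eqref{eq:FQ} we get
\begin{equation}\label{eq:Tlow}
\frac{\|T\|}{\varepsilon_2}\ge\frac{\e^{z_1}}{2\pi I_1(z_1)}\bigg|\int_{-\pi}^\pi\e^{z_1(\cos\theta-1)}G(\theta)\dd\theta\bigg|-\e^{o(\lambda)}.
\end{equation}
Fix $\theta_1\in(0,1)$ so small that $\cos(\theta-\ii\alpha)\ne0$ and $\Im w(\theta)\ge\kappa/2$ on the complex disc $|\theta|\le3\theta_1$. On this disc $\omega/\lambda=\sqrt{\mu w(\theta)}+o(1)$ stays in a compact subset of the open first quadrant. There, Hankel's asymptotic formula gives $|J_1(\omega)|\sim(2\pi|\omega|)^{-1/2}\e^{\Im\omega}$. By \eqref{eq:scale}, $G$ is therefore eventually free of zeros on the disc, and $G=\e^g$ with a holomorphic function $g$ satisfying
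\[
\Re g(\theta)=\lambda\Im\sqrt{\mu w(\theta)}+o(\lambda)
\]
uniformly. The interior estimates for harmonic functions give $g',g''=\mathcal O(\lambda)$ for $|\theta|\le2\theta_1$.

Let $\Phi(\theta)\coloneqq z_1(\cos\theta-1)+g(\theta)$. Since $\lambda=o(z_1)$, Rouch\'e's theorem provides a zero $\theta_*=\mathcal O(\lambda/z_1)=o(1)$ of $\Phi'$. From $z_1\theta_*^2=o(\lambda)$ and $w(\theta_*)\to2+\ii\kappa$ we obtain
\[
\Re\Phi(\theta_*)=(\gamma+o(1))\lambda .
\]
In \eqref{eq:Tlow}, we replace the segment $[-\theta_1,\theta_1]$ by its translate through $\theta_*$ and two connecting segments. The connecting segments and the rest of $[-\pi,\pi]$ contribute $\mathcal O(\e^{-\delta z_1})$ to the integral, for some fixed $\delta>0$. Uniformly for real $|s|\le\theta_1$, we have $\Phi''(\theta_*+s)=-z_1(\cos s+o(1))$, and hence
\[
\Phi(\theta_*+s)-\Phi(\theta_*)=-(1+o(1))\,z_1(1-\cos s).
\]
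After scaling $s$ by $\sqrt{z_1}$, dominated convergence shows that the translate contributes $(1+o(1))\sqrt{2\pi/z_1}\,\e^{\Phi(\theta_*)}$. The factor in front of the integral in \eqref{eq:Tlow} is asymptotic to $\sqrt{z_1/(2\pi)}$. Together with \eqref{eq:Tup}, this proves
\[
\|T\|=\e^{(\gamma+o(1))\lambda}\,\varepsilon_2 .
\]

\emph{Step 4: the lower bound in} (ii). It remains to exclude cancellation between $A_1$ and $T$. If $|u|\le\frac12$ and $|t|\le\rho m_1$, then $\zeta\to0$, and so $p\to\infty$ uniformly. As in Step~1, $|F_{\xi,u}(t)|\le\e^{o(\lambda)}\varepsilon_2$. Lemma~\ref{lem:key} then gives $T(\xi,u)=o(\|T\|)$ for $|u|\le\frac12$. By periodicity, $|A_1|$ attains its maximum $E_1$ in this range. Thus
\[
\E\ge E_1-o(\|T\|),\qquad\E\ge\|T\|-E_1 .
\]
Adding three times the first inequality to twice the second, we get $5\E\ge E_1+(2-o(1))\|T\|$. Hence eventually $\frac15(E_1+\|T\|)\le\E\le E_1+\|T\|$, which proves (ii).
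\end{proof}

For two equal windows we have $\lambda^2=m^3/N$. Theorems~\ref{thm:main} and \ref{thm:sharp}, together with \eqref{eq:eps}, then give the following result.

\begin{corollary}\label{cor:equal}
Fix $\sigma_1=\sigma_2=\sigma\in[\frac54,2]$. Consider $\sinh$-type windows along a sequence of admissible parameters with $m_1=m_2=m\to\infty$ and $m=o(N)$. Then
\[
\frac1m\log\E\to-2\pi\sqrt{1-1/\sigma}\,.
\]
The quotient $\E/E_1$ is bounded if and only if $m^3/N$ is bounded. If $m^3=o(N)$, then
\[
\E\sim2E_1\sim4\pi^2\Big(1-\frac1\sigma\Big)^{3/4}m^{3/2}\,\e^{-2\pi m\sqrt{1-1/\sigma}}.
\]
\end{corollary}

\begin{example}
Let $\sigma_1=\sigma_2=\frac54$ and $m_1=m_2=m$. Up to algebraic factors, both \eqref{eq:old}--\eqref{eq:Gamma} and \eqref{eq:dyn} give a decay of about $\e^{-1.85m}$. By Corollary~\ref{cor:equal}, the true decay for $m=o(N)$ is about $\e^{-2.81m}$. Here $\gamma=1.701\ldots$, so the number $4$ in Theorem~\ref{thm:main} cannot be replaced by $1.7$.

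Theorem~\ref{thm:sharp} also bears on the choice of parameters. If $\sigma_1=\sigma_2$, $m_1\to\infty$, and $\lambda\to0$, then taking $m_2>m_1$ instead of $m_2=m_1$ reduces $\E$ asymptotically by at most a factor of $2$. This concerns exact arithmetic only. Rounding errors are not analytic in the frequency, and they may still be amplified by the dynamic range.
\end{example}

\section{Application to the fast sinc transform}\label{sec:sinc}

Let $N_0\in\mathbb N$, let $x_k,y_\ell\in[-\frac12,\frac12]$, and write $\operatorname{sinc}x=\frac{\sin x}x$. The discrete sinc transform consists of the sums
\[
h_\ell\coloneqq\sum_kf_k\operatorname{sinc}\big(\pi N_0(x_k-y_\ell)\big).
\]
Suppose that nodes $\tau_j\in[-1,1]$ and weights $w_j>0$ with $\sum_jw_j=1$ satisfy
\begin{equation}\label{eq:quad}
\Big|\operatorname{sinc}(\pi N_0x)-\sum_jw_j\,\e^{-\pi\ii N_0\tau_jx}\Big|\le\varepsilon_0,\qquad|x|\le1.
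\end{equation}
The Clenshaw--Curtis rule provides such data, see \cite[Section~5]{KPT}. The fast sinc transform \cite{GLI}, \cite[Algorithm~6.1]{KPT} first computes approximations $\tilde g_j$ to $\sum_kf_k\e^{-\pi\ii N_0\tau_jx_k}$ by an NNFFT. A second NNFFT then gives approximations $\tilde h_\ell$ to $\sum_jw_j\tilde g_j\e^{\pi\ii N_0\tau_jy_\ell}$. We combine the argument of \cite[Theorem~6.2]{KPT} with Theorem~\ref{thm:main}.

\begin{corollary}
Assume \eqref{eq:quad}. Let both transforms use $\sinh$-type windows and admissible parameters with $m_1=m_2=m$, $\sigma_1=\sigma_2=\sigma\in[\frac54,2]$, and $N\ge N_0+2m/\sigma$. Then
\[
\max_\ell|h_\ell-\tilde h_\ell|\le(\varepsilon_0+2\E+\E^2)\sum_k|f_k|,
\]
where
\[
\E\le\big(13+20\,\e^{4\sqrt{m^3/N}}\big)\,(m^{3/2}+1)\,\e^{-2\pi m\sqrt{1-1/\sigma}}.
\]
\end{corollary}

\begin{proof}
Since $N\ge aN_0$, the frequencies $N_0x_k/N$ and $-N_0\tau_j/(2N)$ of the two transforms satisfy \eqref{eq:freq}. Relative to $\sum_k|f_k|$, the quadrature contributes an error of at most $\varepsilon_0$, and the first NNFFT contributes at most $\E$. The second contributes at most $\E(1+\E)$, because $\sum_jw_j|\tilde g_j|\le(1+\E)\sum_k|f_k|$. The bound for $\E$ is Theorem~\ref{thm:main}.
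\end{proof}

Thus one truncation parameter $m$ gives a prescribed accuracy for all $N\ge m^3$, and in this range the error caused by the two transforms decays at the exponential rate of a single window.

\end{document}
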